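# On the number of fluctuations of a viscosity algorithm for common fixed point problems in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity approximations of fixed points converge strongly, but at no uniform rate. We prove that in $L^p$, $1<p<\infty$, $p\ne2$, the number of their $\varepsilon$-fluctuations is bounded by a power of $1/\varepsilon$, uniformly in the nonexpansive mappings and in the dimension. The mappings are assumed to have a common fixed point and to act on the whole space or on a nonexpansive retract of it. The result covers the implicit Browder–Reich and viscosity curves. For constant relaxation and weights $(n+1)^{-b}$, $0<b\le1$, it also covers Halpern's iteration and an $L^p$ version of Song's $W$-mapping algorithm. The proof rests on martingale-type inequalities for sunny nonexpansive retractions onto nested retracts. For a fixed anchor, the exact variation exponent of these retractions is $p^*=\max\{p,p/(p-1)\}$. For the Browder and Halpern schemes, $p^*$ is a lower bound for the exponent, and our upper bounds are larger.

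**MSC:** 47H09; 47H06; 47J25; 46E30

**Keywords:** viscosity approximation; common fixed point; sunny nonexpansive retraction; fluctuation; variation inequality

## 1 Introduction and preliminaries

The viscosity method of Moudafi [1] grew out of the implicit scheme of Browder [2] and the explicit scheme of Halpern [3]. Song [4] combined it with the $W$-mappings of an infinite family of nonexpansive mappings in the algorithm
$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\bigl(\alpha_nf(W_nx_n)+(1-\alpha_n)y_n\bigr).$$
Here $f$ is a contraction, and $y_n$ is obtained from $x_n$ by a nonexpansive resolvent step for a generalized equilibrium problem. Strong convergence was proved in [4] in Hilbert spaces. In uniformly smooth spaces, and so in $L^p$, results of this kind rest on Reich's theorem [5]; see [6, 7].

No uniform rate of convergence exists, as the mappings $(1-\delta)I$ show. One may ask instead how often the approximations can move by a given amount. For a family $y=(y_t)$ with a linearly ordered index set, let $\mathcal N(y,\varepsilon)$ be the supremum of all $n$ for which there are indices
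$$s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n\quad\text{with}\quad\|y_{t_i}-y_{s_i}\|\ge\varepsilon .$$
This is the *number of $\varepsilon$-fluctuations* of $y$.

In Hilbert spaces, Halpern's argument [3] gives $O(\varepsilon^{-2})$ fluctuations for Browder's curve. For a linear mapping, the Halpern iterates with weights $1/(n+1)$ are the ergodic averages. Their fluctuations were bounded by Jones, Ostrovskii and Rosenblatt [8] in Hilbert spaces and by Avigad and Rute [9] in uniformly convex spaces. For linear contractions of $L^p$, the bound of [9] is $O(\varepsilon^{-\max\{2,p\}-1}\log(1/\varepsilon))$.

For nonlinear mappings of $L^p$, even a rate of metastability in Reich's theorem was an open problem [10] until Kohlenbach and Sipoş [11] solved it in uniformly convex and uniformly smooth spaces. Kohlenbach and Pinto [12] transferred such rates to viscosity methods. A uniform rate of metastability does not in general bound the number of fluctuations [9, Section 5].

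In this paper, we prove polynomial fluctuation bounds for nonlinear mappings with a common fixed point, acting on $L^p$ or on a nonexpansive retract of $L^p$. Theorem 2.3 treats the implicit curve, and Theorem 2.4 treats the above algorithm with constant $\beta_n$ and power weights $\alpha_n$. No order preservation, compactness or error bound is assumed. The starting point is Theorem 2.1, a nonlinear counterpart of the martingale inequalities of Pisier [13] and Lépingle [14]. Its exponent is optimal by Theorem 2.5.

The proof has two ingredients. First, fixed point sets in $L^p$, $p\ne2$, are stable under many pointwise operations. This rigidity comes from the theory of optimal and contractive sets of Beauzamy and Maurey [15], Davis and Enflo [16] and Enflo [17]. We prove a quantitative version for approximate fixed points. Second, these operations allow hysteresis operators, in the sense of [18], to be used as test functions in the variational inequality of a sunny retraction. The resulting inequalities telescope.

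Throughout, $X=L^p(\Xi,\mu)$ is real, $1<p<\infty$ and $p\ne2$. Put
$$p'=\frac p{p-1},\qquad p^*=\max\{p,p'\},\qquad J(t)=|t|^{p-1}\operatorname{sgn}t,\qquad\langle x,y\rangle=\int xy\,d\mu .$$
Functions of real variables act pointwise on elements of $X$. The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $p$.

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0\le\kappa<1$. The fixed point set of $T$ is $F(T)$. For a nonexpansive $T:X\to X$, the resolvents $R_\lambda=(I+\lambda(I-T))^{-1}$, $\lambda>0$, are nonexpansive and satisfy
$$\lambda\|R_\lambda x-TR_\lambda x\|=\|x-R_\lambda x\|\le\lambda\|x-Tx\|.\tag{1.1}$$

A *retract* will mean a nonempty fixed point set of a nonexpansive mapping $X\to X$. By the next lemma, these are exactly the nonexpansive retracts of $X$. They are closed and convex. Examples are $X$, its positive cone and its order intervals. By strict convexity, if finitely many nonexpansive mappings have a common fixed point, then a convex combination with positive weights fixes exactly their common fixed points. Hence nonempty finite intersections of retracts are retracts.

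**Lemma 1.1** [5] *Let $T:X\to X$ be nonexpansive with $D=F(T)\ne\emptyset$. Then $Q_Du=\lim_{\lambda\to\infty}R_\lambda u$ exists for each $u\in X$, and $Q_D$ is the sunny nonexpansive retraction onto $D$. The point $Q_Du$ is the unique $a\in D$ such that*
$$\langle u-a,J(z-a)\rangle\le0,\qquad\forall z\in D.\tag{1.2}$$

Let $S_1,S_2,\dots$ be nonexpansive self-mappings of a closed convex set $C\subset X$, and let $0<\gamma_i\le l<1$. The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I,\qquad W_n=U_{n,1}.\tag{1.3}$$

**Lemma 1.2** [19] *If $\bigcap_iF(S_i)\ne\emptyset$, then $\lim_nU_{n,k}x$ exists for all $k$ and $x\in C$. The mapping $W=\lim_nW_n$ is nonexpansive, and $F(W)=\bigcap_iF(S_i)$.*

Clarkson's inequalities give, for $\|x\|,\|y\|\le10$,
$$\Bigl\|\frac{x+y}2\Bigr\|^p\le\frac{\|x\|^p+\|y\|^p}2-K^{-1}\|x-y\|^{p^*}.\tag{1.4}$$
We also use the standard estimate
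$$\|Jx-Jy\|_{p'}\le\begin{cases}K\|x-y\|^{p-1},&p<2,\\ K(\|x\|+\|y\|)^{p-2}\|x-y\|,&p>2.\end{cases}\tag{1.5}$$

**Definition 1.3** Fix representatives of $x_1,\dots,x_N\in X$. Their *two-point hull* $H(x_1,\dots,x_N)$ consists of the measurable functions $z$ such that
$$\alpha z(\omega)+\alpha'z(\omega')\le\max_i\bigl(\alpha x_i(\omega)+\alpha'x_i(\omega')\bigr),\qquad\forall\omega,\omega'\in\Xi,\ \forall\alpha,\alpha'\in\mathbb R .$$

In particular, $|z|\le\max_i|x_i|$. Finitely many simple functions will always be represented as constant on finitely many disjoint sets of finite positive measure, and zero elsewhere. The following lemma is essentially known; see [16].

**Lemma 1.4** *A half-space of $\ell_p$ or $\ell_p^n$ whose inequality involves at most two coordinates is a retract. The two-point hull of finitely many simple functions is a retract of $X$.*

*Proof* Write the half-space as $\{\varphi\le c\}$, where $\varphi(y)=\alpha y_1+\alpha'y_2$. Put $v=(J(\alpha),J(\alpha'),0,\dots)$ and
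$$Py=y-\frac{(\varphi(y)-c)_+}{\varphi(v)}\,v .$$
For any $w$, the vector $w_0=w-\varphi(w)v/\varphi(v)$ lies in $\ker\varphi$. Hence $\langle v,Jw_0\rangle=0$, so $\|w_0\|^p=\langle w,Jw_0\rangle$ and $\|w_0\|\le\|w\|$. For $w=y-y'$, the vector $Py-Py'$ lies on the segment from $w$ to $w_0$. Thus $P$ is a nonexpansive retraction.

The hull of simple functions lies in the finite-dimensional space $Y$ spanned by the indicators of the corresponding sets. After a diagonal scaling, $Y$ is $\ell_p^n$, and the hull is a finite intersection of half-spaces of the above kind. Averaging over the sets is a norm-one projection of $X$ onto $Y$, which finishes the proof. □

For a probability vector $w\in\mathbb R^3$, let $\Gamma_w(t_1,t_2,t_3)$ be the minimizer of $t\mapsto\sum_iw_i|t-t_i|^p$. Write $\Gamma$ when the weights are equal.

A *mean of depth $0$* on $\mathbb R^N$ is a coordinate function. A *mean of depth $d+1$* is a function $\Gamma_w(\mathcal M_1,\mathcal M_2,\mathcal M_3)$, where the $\mathcal M_i$ have depth at most $d$. Every mean is nondecreasing in each variable and commutes with all affine maps of $\mathbb R$. It is therefore $1$-Lipschitz for the maximum norm. Taking $w_3=0$ yields every convex combination of two numbers. So forming a convex combination of $n$ means adds at most $\lceil\log_2n\rceil$ to the depth.

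**Lemma 1.5** *Let $z\in H(x_1,\dots,x_N)$, $E=\max_i|x_i|$ and $0<\eta\le1/2$. There is a mean $\mathcal M$ of depth at most $KN^2\eta^{-2}\log^2(1/\eta)$ such that*
$$|\mathcal M(x_1,\dots,x_N)-z|\le\eta E .$$

*Proof* Put $\rho=\eta/6$. For $E(\omega)>0$, consider the vectors
$$v(\omega)=\Bigl(\frac{x_i(\omega)-z(\omega)}{2E(\omega)}\Bigr)_{i\le N}\in[-1,1]^N .$$
We may assume that there is such an $\omega$. Choose among these vectors a $\rho$-net $v^1,\dots,v^M$ for the maximum norm, with $M\le(1+2/\rho)^N$. It suffices to find $\mathcal M$ with $|\mathcal M(v^m)|\le2\rho$ for all $m$.

Let $s_i=(v_i^m)_{m\le M}\in\mathbb R^M$. By Definition 1.3,
$$\max_i\,\ell\cdot s_i\ge0\quad\text{whenever $\ell\in\mathbb R^M$ has at most two nonzero coordinates.}\tag{1.6}$$
Define increasing compact convex sets by
$$A_0=\operatorname{conv}\{s_i\},\qquad A_{n+1}=\operatorname{conv}\Gamma(A_n,A_n,A_n),\qquad A_n'=A_n+[-2\rho,2\rho]^M,$$
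where $\Gamma$ acts coordinatewise. Then $\Gamma(A'_n,A'_n,A'_n)\subset A'_{n+1}$.

Let $k=\log_2(2M/\rho)>2$, let $k'$ be its conjugate exponent, and let $B$ be the unit ball of $\ell_k^M$. Since $p\ne2$,
$$\chi:=|3\Gamma(1,0,0)-1|=\Bigl|\frac3{1+2^{1/(p-1)}}-1\Bigr|\in(0,1).$$
Put $d=\chi\rho/(36k)$ and $\tau=\rho d\chi/8$. We claim that, for $0\le t\le1$ and $t'=(t-\tau)_+$,
$$ts_1+\rho B\subset A'_n\quad\Longrightarrow\quad t's_1+\rho B\subset A'_{n+1}.\tag{1.7}$$

Fix $\ell$ with $\|\ell\|_{k'}=1$, so that $1\le\|\ell\|_1\le2$. By separation, we must show that
$$\max\{\ell\cdot y:y\in A'_{n+1}\}\ge t'\ell\cdot s_1+\rho.\tag{1.8}$$
Consider the probability weights $r_m=|\ell_m|^{k'}$.

Suppose first that the mass outside some set of at most two coordinates is at most $\rho/2$. By Hölder's inequality, the sum of the $|\ell_m|$ outside this set is at most $M^{1/k}(\rho/2)^{1/k'}=\rho$. By (1.6), the maximum of $\ell$ on $A'_0$ is at least $-\rho+2\rho\|\ell\|_1\ge\rho$. Its maximum on $A'_n$ is at least $t\ell\cdot s_1+\rho$. Since $0\le t'\le t$, we obtain (1.8).

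Otherwise, arrange the $r_m$ in decreasing order and group the positions modulo $3$. This gives a partition $I_1,I_2,I_3$ with $r(I_a)\ge\rho/6$. Let $b_m=|\ell_m|^{k'-1}\operatorname{sgn}\ell_m$, so that $\ell_mb_m=|b_m|^k=r_m$. For $i=1,2,3$ and $m\in I_a$, set
$$\zeta^i_m=\pm\frac{d\,(\delta_{ia}-1/3)}{r(I_a)},\qquad w^i_m=b_m(1+\zeta^i_m),$$
with the sign of $3\Gamma(1,0,0)-1$. Then
$$|\zeta^i_m|\le\frac1k,\qquad\sum_mr_m\zeta^i_m=0,\qquad\sum_mr_m(\zeta_m^i)^2\le\frac{18d^2}\rho .$$
Since $(1+\zeta)^k\le1+k\zeta+k^2\zeta^2$ for $|\zeta|\le1/k$, we find
$$\|w^i\|_k\le1+\frac{18kd^2}\rho=1+\frac{d\chi}2 .$$
On the other hand, $\ell\cdot\Gamma(w^1,w^2,w^3)=1+d\chi$. Apply $\Gamma$ to the three points $ts_1+\rho w^i/(1+d\chi/2)$ of $A_n'$. The left side of (1.8) is then at least
$$t\ell\cdot s_1+\rho\,\frac{1+d\chi}{1+d\chi/2}\ge t\ell\cdot s_1+\rho+2\tau .$$
As $|\ell\cdot s_1|\le2$, this proves (1.8), and hence (1.7).

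We have $s_1+\rho B\subset A'_0$. Therefore $0\in A'_n$ for $n=\lceil1/\tau\rceil\le Kk\eta^{-2}$. By Carathéodory's theorem, each point of $A_n$ has the form $(\mathcal M(v^m))_m$ for a mean of depth at most
$$\lceil\log_2N\rceil+n\bigl(1+\lceil\log_2(M+1)\rceil\bigr).$$
Since $k\le KN\log(1/\eta)$, the lemma follows. □

**Lemma 1.6** *Let $T:X\to X$ be nonexpansive, $N\ge2$ and $z\in H(x_1,\dots,x_N)$.*

(a) *If all $x_i\in F(T)$, then $z\in F(T)$.*

(b) *If $\|x_i\|\le1$ and $\|x_i-Tx_i\|\le\theta$ for all $i$, where $\theta>0$, then there is $y\in X$ with*
$$\|y-z\|\le2N^{-1/p'},\qquad\|y-Ty\|\le\theta\exp(K_0N^8\log^4N).$$
*Here $K_0$ depends only on $p$.*

*Proof* The function $\Gamma_w(y_1,y_2,y_3)$ is the unique minimizer on $X$ of $\phi(y)=\sum_iw_i\|y-y_i\|^p$. If the $y_i$ are fixed points, then $\phi\circ T\le\phi$, so the minimizer is fixed. Thus (a) follows from Lemma 1.5 and the closedness of $F(T)$.

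For (b), rescale the space by the factor $N^{-1/p}$. We may then assume that $\|E\|\le1$, and we need $\|y-z\|\le2/N$. Apply Lemma 1.5 with $\eta=1/N$, and let $D\le KN^4\log^2N$ be the resulting depth. Put $\delta=4^{-D}/N$ and $Z(t)=\{y:\|y-Ty\|\le t\}$.

Suppose that $y_1,y_2,y_3\in Z(t)$ have norms at most $2$. Let $y=\Gamma_w(y_1,y_2,y_3)$ and $y'=R_{\sigma/t}y$, where $0<\sigma\le1$. By (1.1),
$$\|y'-y_i\|\le\|y-y_i\|+\sigma\le9,$$
so $\phi(y')\le\phi(y)+K\sigma$. Since $\phi(y)\le\phi((y+y')/2)$, (1.4) gives $\|y-y'\|^{p^*}\le K\sigma$. Choosing $\sigma=\delta^{p^*}/K$, we obtain $\|y-y'\|\le\delta$. By (1.1) again, $y'\in Z(t/\sigma)$.

Moving each argument of $\Gamma_w$ by at most $e$ in $X$ moves its value by at most $3e$. Also, every mean of the $x_i$ has norm at most $1$. By induction, a mean of the $x_i$ of depth $d\le D$ lies within $4^d\delta$ of a point of $Z(\theta\sigma^{-d})$. Finally, $\sigma^{-D}\le\exp(KD(D+\log N))$. □

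We can now enlarge the class of test functions in (1.2).

**Lemma 1.7** *Let $D$ be a retract, $a=Q_Du$ and $z_1,\dots,z_n\in D$. Let $\Theta:\mathbb R^n\to\mathbb R$ be continuous and nondecreasing in each variable, with $\Theta(\alpha w)=J(\alpha)\Theta(w)$ for all $\alpha\in\mathbb R$. Then*
$$\langle u-a,\Theta(z_1-a,\dots,z_n-a)\rangle\le0 .$$

*Proof* Put $\Psi=J^{-1}\circ\Theta$ and $\mathbf 1=(1,\dots,1)$. For $t>0$, the equation $\xi=\Psi(w-t\xi\mathbf 1)$ has a unique solution $\xi=\Psi_t(w)$, which lies between $0$ and $\Psi(w)$. We have $\Psi_t(\alpha w)=\alpha\Psi_t(w)$ for all real $\alpha$, and $\Psi_t\to\Psi$ pointwise as $t\to0$. Moreover,
$$t\bigl(\Psi_t(w)+\Psi_t(w')\bigr)\le\max_i\,(w_i+w_i')_+ .\tag{1.9}$$
Indeed, if this failed for $\xi=\Psi_t(w)$ and $\xi'=\Psi_t(w')$, then $\xi+\xi'>0$ and $w-t\xi\mathbf 1\le-(w'-t\xi'\mathbf 1)$. Applying $\Psi$ would give $\xi\le-\xi'$, a contradiction.

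By (1.9), $\Psi_t$ is Lipschitz and
$$a+t\Psi_t(z_1-a,\dots,z_n-a)\in H(a,z_1,\dots,z_n).$$
This function belongs to $D$ by Lemma 1.6(a). Insert it in (1.2), divide by $t^{p-1}$, and let $t\to0$ by dominated convergence. □

Let $d\mathsf m=c^{p-3}\,dc\,d\mu$ on $(0,\infty)\times\Xi$.

**Lemma 1.8** *Let $D_1\subset\dots\subset D_N$ be retracts containing $0$. Let $u_k\in X$, $a_k=Q_{D_k}u_k$ and $a_0=0$. Let $h_k:\mathbb R\to\mathbb R$ be odd, nondecreasing and $1$-Lipschitz, with $\int_0^\infty h_k(t)t^{-p}dt<\infty$. For $c>0$, define pointwise*
$$\pi_0=0,\qquad\Delta_k=c\,h_k\Bigl(\frac{a_k-\pi_{k-1}}c\Bigr),\qquad\pi_k=\pi_{k-1}+\Delta_k,\qquad e_k=a_k-\pi_k .$$
*Then, with absolutely convergent integrals,*
$$\int\Bigl(\frac12\pi_N^2+\sum_{k=1}^N\Bigl(\frac12\Delta_k^2+e_k\Delta_k\Bigr)\Bigr)d\mathsf m\le\int\sum_{k=1}^Nu_k\Delta_k\,d\mathsf m .\tag{1.10}$$

*Proof* Run the recursion on real inputs $t_0,\dots,t_k$, starting from $\pi_0=t_0$, and call the result $\Pi_k^c(t_0,\dots,t_k)$. Both $h_k$ and $t\mapsto t-h_k(t)$ are nondecreasing. Hence $\Pi_k^c$ is nondecreasing in each input. It is also continuous and odd, and it commutes with translations. Finally, $\Pi_k^{\alpha c}(\alpha t)=\alpha\Pi_k^c(t)$ for $\alpha>0$.

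It follows that
$$\Theta_k(w)=\int_0^\infty c\,h_k\bigl(\Pi_{k-1}^c(w)/c\bigr)\,c^{p-3}dc,\qquad w\in\mathbb R^k,$$
satisfies the assumptions of Lemma 1.7. The integral converges absolutely and is continuous in $w$, because $|\Pi_{k-1}^c(w)|\le\|w\|_\infty$.

At $w=(a_i-a_k)_{0\le i<k}$, we have $\Theta_k(w)=-\int\Delta_kc^{p-3}dc$. Therefore $\int a_k\Delta_k\,d\mathsf m\le\int u_k\Delta_k\,d\mathsf m$. Sum over $k$, and use $a_k=\pi_k+e_k$ and
$$\sum_k\pi_k\Delta_k=\frac12\pi_N^2+\frac12\sum_k\Delta_k^2 .\qquad\square$$

For $h_k(t)=(|t|-1)_+\operatorname{sgn}t$, the recursion is the classical play operator, and its integral over $c$ is a Prandtl–Ishlinskii operator [18].

## 2 Main results

A sequence of sets is called *nested* if it is increasing or decreasing.

**Theorem 2.1** *Let $D_1,\dots,D_N$ be nested retracts of $X$ with a common point $x^*$. Let $u\in X$ and $a_k=Q_{D_k}u$. Then*
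$$\sum_{k=2}^N\|a_k-a_{k-1}\|^{p^*}\le K\|u-x^*\|^{p^*},\tag{2.1}$$
*where $K$ depends only on $p$. If $p>2$, then moreover*
$$\int_\Xi\ \max_{k_0<\dots<k_n}\sum_{i=1}^n|a_{k_i}-a_{k_{i-1}}|^p\,d\mu\le K\|u-x^*\|^p,\tag{2.2}$$
*where the maximum is taken pointwise over all subsequences.*

*Proof* We may assume that the sets increase and that $x^*=0$. We use Lemma 1.8 with $u_k=u$, so that $\sum_ku_k\Delta_k=u\pi_N$.

First, let $p>2$ and take $h_k(t)=(|t|-1)_+\operatorname{sgn}t$. Then $|e_k|\le c$ and $e_k\Delta_k=c|\Delta_k|$. Put $V=\sum_k|\Delta_k|\ge|\pi_N|$. We have
$$u\pi_N-\tfrac12\pi_N^2\le\tfrac12(|u|-c/2)_+^2+\tfrac c2V .$$
It follows from (1.10) that
$$\int cV\,d\mathsf m\le\int(|u|-c/2)_+^2\,d\mathsf m=K\|u\|^p .$$
At each point of $\Xi$, every subsequence satisfies $V\ge\sum_i(|a_{k_i}-a_{k_{i-1}}|-2c)_+$. Since $\int_0^\infty(t-2c)_+c^{p-2}dc=K^{-1}t^p$ for $t\ge0$, we obtain (2.2), and hence (2.1).

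Next, let $p<2$. Put $d_k=a_k-a_{k-1}$ for $1\le k\le N$, and $S=\sum_k\|d_k\|^{p'}$. We may assume that $S>0$. Define
$$r_k=\frac{\|d_k\|^{p'}}{2S},\qquad r_{N+1}=0,\qquad h_k(t)=\min\{|t|,r_k+r_{k+1}\}\operatorname{sgn}t .$$
Then $|\pi_N|\le c$, so $u\pi_N-\frac12\pi_N^2\le\min\{u^2,c|u|\}$. Also $e_k\Delta_k=c(r_k+r_{k+1})|e_k|$. Since $e_0=0$ and $d_k-\Delta_k=e_k-e_{k-1}$,
$$\sum_k\bigl(\tfrac12\Delta_k^2+e_k\Delta_k\bigr)\ge\sum_k\bigl(\tfrac12\Delta_k^2+cr_k|d_k-\Delta_k|\bigr)\ge\frac18\sum_k\min\{d_k^2,cr_k|d_k|\}.$$
For $r\ge0$, we have
$$\int_0^\infty\min\{t^2,cr|t|\}\,c^{p-3}dc=\frac{r^{2-p}|t|^p}{(p-1)(2-p)} .$$
Thus (1.10) gives $\sum_kr_k^{2-p}\|d_k\|^p\le8\|u\|^p$. The left side equals $2^{p-2}S^{p-1}$, which proves (2.1). □

In the viscosity method, the anchor depends on the unknown point. The next theorem covers this case.

**Theorem 2.2** *There is $c_p\in(0,1/p^*]$, depending only on $p$, with the following property. Let $D_1,\dots,D_N$ be nested retracts of $X$ with a common point $x^*$. Let $g:X\to X$ be a $\kappa$-contraction, and let $a_k$ be the fixed point of $Q_{D_k}g$. Then*
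$$\frac1N\sum_{k=2}^N\|a_k-a_{k-1}\|\le K\,\frac{\|g(x^*)-x^*\|}{1-\kappa}\,N^{-\sigma},\qquad\sigma=c_p(1-\kappa).\tag{2.3}$$
*If $g$ is constant, one may take $\sigma=1/p^*$.*

*Proof* The last assertion follows from (2.1) and Hölder's inequality. For the rest, assume that the sets increase, $x^*=0$ and $\|g(0)\|\le1-\kappa$.

Put $\vartheta=\min\{1,p-1\}/(8p^2)$. For a finite sequence $y$ in $X$, define
$$[y]=\max_k\|y_k\|+\sup_{n\ge1}\ \sup_{k_0\le\dots\le k_n}n^{\vartheta-1/p}\Bigl(\sum_{i=1}^n\|y_{k_i}-y_{k_{i-1}}\|^p\Bigr)^{1/p}.$$
The main work is to prove, for every sequence of anchors $u=(u_k)$, that
$$[(Q_{D_k}u_k)_k]\le K[u].\tag{2.4}$$
Until (2.4) is established, let $a_k$ denote $Q_{D_k}u_k$. We may pass to a subsequence and repeat its last term. Thus it suffices to show, when $N$ is a power of two, that
$$\Bigl(\frac1N\sum_{k=2}^N\|a_k-a_{k-1}\|^p\Bigr)^{1/p}\le KN^{-\vartheta}[u].\tag{2.5}$$

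Use Lemma 1.8 with $h_k(t)=\min\{(|t|-1)_+,1\}\operatorname{sgn}t$. Then
$$|\Delta_k|\le c,\qquad c|\Delta_k|\le e_k\Delta_k,\qquad|e_k|\le c+e_k\Delta_k/c.\tag{2.6}$$
Define the following functions on $\Xi$:
$$\mathcal D_k=\int_0^\infty e_k\Delta_k\,c^{p-3}dc,\qquad\Sigma_k=\int_0^\infty\pi_k\,c^{p-3}dc .$$

First, let $|m-k|\le L$, where $L\ge1$. By (2.6),
$$c\bigl(|a_m-a_k|-3Lc\bigr)_+\le e_k\Delta_k+e_m\Delta_m .$$
Integrating in $c$, we find
$$|a_m-a_k|^p\le KL^{p-1}(\mathcal D_k+\mathcal D_m).\tag{2.7}$$

Next, we show that, for $m=k+L$,
$$|\Sigma_m-\Sigma_k|\le KL^{1-2\vartheta}\Bigl(\frac1L\sum_{k<i\le m}\mathcal D_i\Bigr)^{1/p'}.\tag{2.8}$$
This is a statement about real sequences, and both sides are homogeneous of degree $p-1$. If the sum vanishes, so does the left side, by (2.6). Hence we may assume that the sum equals $L$.

Choose $k'$ among the first $\lceil\sqrt L\rceil$ indices of $(k,m]$, and $m'$ among the last $\lceil\sqrt L\rceil$, such that $\mathcal D_{k'},\mathcal D_{m'}\le\sqrt L$. From (2.6) and (2.7),
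$$|\pi_m-\pi_k|\le Kc\sqrt L+KL^{1-1/(2p)}+\frac{e_{k'}\Delta_{k'}+e_{m'}\Delta_{m'}}c .$$
Let $b=L^{1/(4p^2)}$. The integral of this bound against $c^{p-3}dc$ over $[1/b,b]$ is at most
$$KL^{1-1/(2p)}b^p=KL^{1-1/(4p)}.$$
On $(0,1/b)$, the bound $|\pi_m-\pi_k|\le Lc$ gives at most $KLb^{1-p}$. On $(b,\infty)$, the bound $|\Delta_i|\le e_i\Delta_i/b$ gives at most $L/b$. This proves (2.8).

We now estimate the right side of (1.10) by dyadic summation, as in Young's theory of integration [20]. Put $\mathcal E=N^{-1}\sum_k\int\mathcal D_k\,d\mu<\infty$. For $L=1,2,4,\dots,N$, put
$$I_L=\sum_{i=1}^{N/L}\langle u_{iL},\Sigma_{iL}-\Sigma_{(i-1)L}\rangle .$$
By (1.10), $N\mathcal E\le I_1$. For $L<N$,
$$I_{2L}-I_L=\sum_{i\text{ odd}}\langle u_{(i+1)L}-u_{iL},\Sigma_{iL}-\Sigma_{(i-1)L}\rangle .$$
Hölder's inequality and (2.8) yield
$$|I_{2L}-I_L|\le K\Bigl(\frac NL\Bigr)^{1/p-\vartheta}[u]\;L^{1-2\vartheta}\Bigl(\frac{N\mathcal E}L\Bigr)^{1/p'}=KN^{1-\vartheta}L^{-\vartheta}[u]\,\mathcal E^{1/p'}.$$
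The same bound, with $L=N$, holds for $|I_N|$. Summing over $L$, we obtain $\mathcal E^{1/p}\le KN^{-\vartheta}[u]$. Together with (2.7) for $L=1$, this proves (2.5) and (2.4).

Finally, let $a_k$ be as in the theorem. We approximate it by repeated anchored problems, an idea used in [12, 21]. Define
$$y_k^{0}=0,\qquad y_k^{n+1}=Q_{D_k}g(y_k^{n}).$$
Then $\|a_k-y_k^n\|\le\kappa^n$. By (2.4), $[y^{n+1}]\le K(1+[y^n])$. So $[y^n]\le K_1^n$ for some $K_1\ge2$ depending only on $p$. The left side of (2.3) is therefore at most
$$2e^{-(1-\kappa)n}+K_1^nN^{-\vartheta}.$$
Taking $n=\lfloor\vartheta\log N/(2\log K_1)\rfloor$ completes the proof. □

Put $\bar p=\max\{2,p'\}$ and
$$q_0=10\bar p\,p^*=\begin{cases}20p,&p>2,\\10(p')^2,&p<2,\end{cases}\qquad\qquad q(\kappa)=\frac{10\bar p}{c_p(1-\kappa)} .$$

**Theorem 2.3** *Let $C$ be a retract of $X$. Let $T:C\to C$ be nonexpansive with $x^*\in F(T)$, and let $g:C\to C$ be a $\kappa$-contraction. Define $v=(v_\lambda)_{\lambda>0}$ by*
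$$v_\lambda=\frac1{1+\lambda}\,g(v_\lambda)+\frac\lambda{1+\lambda}\,Tv_\lambda .$$
*Let $\varrho>0$ satisfy $\|g(x^*)-x^*\|\le(1-\kappa)\varrho$. Then*
$$\mathcal N(v,\varepsilon)\le K(\varrho/\varepsilon)^{q},\qquad0<\varepsilon\le\varrho,$$
*where $q=q(\kappa)$ and $K$ depends only on $p$ and $\kappa$. If $g$ is constant, one may take $q=q_0$.*

*Proof* Constants in this proof may depend on $\kappa$. Composing $T$ and $g$ with $Q_C$, we may assume that $C=X$. Normalize $x^*=0$ and $\varrho=1$, and put $A=I-T$ and $B=I-g$. Then
$$\|v_\lambda\|\le1,\qquad\|Bv_\lambda\|\le2,\qquad Bv_\lambda+\lambda Av_\lambda=0 .$$
For $\lambda<\nu$, we have $v_\lambda=R_\lambda g(v_\lambda)$ and $v_\nu=R_\lambda\bigl(g(v_\nu)+(1-\lambda/\nu)Bv_\nu\bigr)$. Hence
$$(1-\kappa)\|v_\nu-v_\lambda\|\le2\log(\nu/\lambda).\tag{2.9}$$

Let $\sigma$ be as in Theorem 2.2, so that $q=10\bar p/\sigma$. Fix $N\ge4$ and put
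$$\tau=N^{-\sigma},\qquad\Lambda=4N\exp(K_0N^8\log^4N),\qquad n=\Bigl\lceil\frac{2\log\Lambda}{(1-\kappa)\varepsilon}\Bigr\rceil .$$
Suppose that $\mathcal N(v,\varepsilon)\ge N(n+1)$. We shall show that $\varepsilon\le K\tau^{1/\bar p}$.

First, we separate the parameters. Keep every $(n+1)$th fluctuation. By (2.9), consecutive retained fluctuations are separated by a factor of at least $\Lambda$. In each of them, one endpoint is at distance at least $\varepsilon/2$ from any given point. So we can choose $\nu_1>\dots>\nu_N$ such that the points $x_k=v_{\nu_k}$ satisfy
$$\nu_k\ge\Lambda\nu_{k+1},\qquad\|x_{k+1}-x_k\|\ge\varepsilon/2 .$$
Choose simple functions $\tilde x_k$ with $\|\tilde x_k\|\le1$ and $\|\tilde x_k-x_k\|\le\min\{\tau,1/\nu_1\}$. Then $\|A\tilde x_k\|\le4/\nu_k$.

Next, consider the sets $D_k=H(\tilde x_1,\dots,\tilde x_k)$. They are increasing retracts by Lemma 1.4, and they all contain $\tilde x_1$. Let $a_k$ be the fixed point of $Q_{D_k}g$. By Theorem 2.2, there is $k\in\{2,\dots,N-1\}$ with
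$$\|a_k-a_{k-1}\|+\|a_{k+1}-a_k\|\le K\tau.\tag{2.10}$$

Fix $i\in\{k,k+1\}$. Apply Lemma 1.6(b) to $a_{i-1}\in D_{i-1}$ with $\theta=4/\nu_{i-1}$, repeating functions so that there are $N$ of them. Since $\sigma\le1/p'$, we obtain $y$ with
$$\|y-a_{i-1}\|\le2\tau,\qquad\nu_i\|Ay\|\le1/N\le\tau .$$
Put $w=\tilde x_i-a_i$ and $w'=x_i-y$. Then $\|w-w'\|\le K\tau$. Since $T$ is nonexpansive, $\langle Ax_i-Ay,Jw'\rangle\ge0$, and so
$$\langle Bx_i,Jw'\rangle=-\nu_i\langle Ax_i,Jw'\rangle\le\tau\|w'\|^{p-1}.$$
Since $\tilde x_i\in D_i$, (1.2) gives $\langle Ba_i,Jw\rangle\ge0$. Therefore
$$(1-\kappa)\|w\|^p\le\langle B\tilde x_i-Ba_i,Jw\rangle\le\langle B\tilde x_i,Jw\rangle .$$
In particular, $\|w\|\le2/(1-\kappa)$. Combining the last two displays, we find
$$(1-\kappa)\|w\|^p\le2\tau\|w\|^{p-1}+2\|Jw-Jw'\|_{p'}+\tau\|w'\|^{p-1}.$$
If $\|w\|\ge\tau$, then by (1.5) the right side is at most $K\tau\|w\|^{p-2}$ for $p>2$, and at most $K\tau^{p-1}$ for $p<2$. In all cases, $\|w\|\le K\tau^{1/\bar p}$.

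Using this for $i=k$ and $i=k+1$, together with (2.10), we obtain
$$\varepsilon/2\le\|x_{k+1}-x_k\|\le KN^{-\sigma/\bar p}.$$
This is impossible for $N=\lceil K_2\varepsilon^{-\bar p/\sigma}\rceil$ with $K_2=K_2(p,\kappa)$ large enough. For this $N$, we have $1/\varepsilon\le N^{1/4}$, because $\bar p/\sigma\ge4$. Hence
$$\mathcal N(v,\varepsilon)<N(n+1)\le K\varepsilon^{-1}N^9\log^4N\le KN^{10}.$$
This completes the proof. □

We turn to the explicit algorithm. The equilibrium step of [4], with a fixed resolvent parameter, is replaced by an arbitrary nonexpansive mapping $G$.

**Theorem 2.4** *Let $C$ be a retract of $X$. Let $G,S_1,S_2,\dots:C\to C$ be nonexpansive, and let $x^*\in\Omega:=F(G)\cap\bigcap_iF(S_i)$. Let $f:C\to C$ be a $\kappa$-contraction, and let $W_n$ be defined by* (1.3). *Fix $0\le\beta<1$ and $0<b\le1$, put $\alpha_n=(n+1)^{-b}$, and generate $x=(x_n)$ by*
$$\begin{cases}x_1\in C,\\ y_n=Gx_n,\\ x_{n+1}=\beta x_n+(1-\beta)W_n\bigl(\alpha_nf(W_nx_n)+(1-\alpha_n)y_n\bigr).\end{cases}$$
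*Let $\varrho>0$ satisfy $\|x_1-x^*\|\le\varrho$ and $\|f(x^*)-x^*\|\le(1-\kappa)\varrho$. Then $(x_n)$ converges strongly to the fixed point of $Q_\Omega f$, and*
$$\mathcal N(x,\varepsilon)\le K(\varrho/\varepsilon)^{\hat q},\qquad\hat q=\frac{8(q+1)}{(1-\beta)(1-\kappa)},\qquad0<\varepsilon\le\varrho .$$
*Here $q=q(\kappa)$, or $q=q_0$ if $f$ is constant. The constant $K$ depends only on $p,\kappa,\beta$ and $l$.*

*Proof* Constants in this proof may depend on $p,\kappa,\beta$ and $l$. Normalize $x^*=0$ and $\varrho=1$. All the mappings preserve the intersection of $C$ with the unit ball, and we work in that set. There $\|W_{n+1}y-W_ny\|\le2l^{n+1}$ by (1.3).

Put $c=(1-\beta)(1-\kappa)$, $s=c/4$ and
$$\Phi_\alpha y=\beta y+(1-\beta)W\bigl(\alpha f(Wy)+(1-\alpha)Gy\bigr).$$
Then $\Phi_\alpha$ is a $(1-c\alpha)$-contraction, and
$$\|\Phi_\alpha y-\Phi_{\alpha'}y\|\le2|\alpha-\alpha'|,\qquad\|x_{n+1}-\Phi_{\alpha_n}x_n\|\le Kl^n.\tag{2.11}$$
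The fixed point of $\Phi_\alpha$ is $z(\alpha)=Wv_{1/\alpha-1}$, where $v$ is the curve of Theorem 2.3 for $T=GW$ and $g=fW^2$. Hence $\mathcal N(z,\delta)\le K\delta^{-q}$ for $0<\delta\le1$.

First, we show that
$$\|x_{n+k}-x_n\|\le K(k/n)^s,\qquad n,k\ge1.\tag{2.12}$$
Fix $k$ and denote the left side by $d_n$. We have $\alpha_n-\alpha_{n+k}\le\alpha_n\min\{1,k/n\}$ and $l^n\le K\alpha_n/n$. So (2.11) gives
$$d_{n+1}\le(1-c\alpha_n)d_n+K_3\alpha_n(k/n)^s .$$
Also $d_1\le2$ and
$$1-\frac{c\alpha_n}2\le1-\frac{2s}{n+1}\le\Bigl(\frac n{n+1}\Bigr)^s .$$
Induction gives (2.12) with the constant $\max\{2,2K_3/c\}$.

Next, we compare $x$ with $z$ on short blocks, in the spirit of [22]. Fix $0<\eta<1$ and put
$$n_0=1,\qquad n_{j+1}=\lceil(1+\eta)n_j\rceil,\qquad z_j=z(\alpha_{n_j}).$$
For $n_j\le n<n_{j+1}$, we have $\|x_n-x_{n_j}\|\le K\eta^s$ and
$$\|x_{n+1}-z_j\|\le(1-c\alpha_{n_j})\|x_n-z_j\|+2\eta\alpha_{n_j}+Kl^n .$$
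The product of the contraction factors over the block is at most $e^{-c\eta/2}\le1-c\eta/4$. Therefore the numbers $E_j=(\|x_{n_j}-z_j\|-6\eta/c)_+$ satisfy
$$E_{j+1}\le\Bigl(1-\frac{c\eta}4\Bigr)E_j+\bigl(\|z_{j+1}-z_j\|-\eta^2\bigr)_++K\sum_{n_j\le n<n_{j+1}}l^n .$$
Summation yields
$$\sum_jE_j\le K\eta^{-1}\bigl(1+\mathcal N(z,\eta^2)\bigr)\le K\eta^{-2q-1}.\tag{2.13}$$
Thus at most $K\eta^{-2q-2}$ blocks have $E_j>\eta$. Call these blocks exceptional.

Take $\eta=(\varepsilon/K_4)^{1/s}$ with $K_4$ large. Then the iterates in each block have diameter at most $\varepsilon/2$. In a nonexceptional block, they lie within $\varepsilon/4$ of $z_j$.

Consider a system of $\varepsilon$-fluctuations of $x$. The two endpoints of each lie in different blocks, so a block contains endpoints of at most two of them. Those with no endpoint in an exceptional block give $\varepsilon/2$-fluctuations of $z$. Hence
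$$\mathcal N(x,\varepsilon)\le K\eta^{-2q-2}+\mathcal N(z,\varepsilon/2)\le K\varepsilon^{-\hat q}.$$

Finally, we identify the limit. If $GWy=y$, then $\|Wy\|=\|y\|$. By Lemma 1.2, $W=(1-\gamma_1)I+\gamma_1V$ with $V$ nonexpansive and $V0=0$. Strict convexity gives $Wy=y$, and so $F(GW)=\Omega$.

Both $x$ and $v$ converge, since they have finitely many $\varepsilon$-fluctuations for every $\varepsilon$. Let $\bar v=\lim_{\lambda\to\infty}v_\lambda$. Since
$$\|v_\lambda-R_\lambda g(\bar v)\|\le\kappa\|v_\lambda-\bar v\|,$$
Lemma 1.1 gives $\bar v=Q_\Omega g(\bar v)$. In particular, $W\bar v=\bar v$, so $\bar v=Q_\Omega f(\bar v)$ and $z_j\to\bar v$. By (2.13), $\|\lim_nx_n-\bar v\|\le6\eta/c$ for every $\eta\in(0,1)$. This completes the proof. □

The next theorem shows that $p^*$ cannot be lowered in (2.1). It also shows that no exponent below $p^*$ is possible for the Browder and Halpern schemes.

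**Theorem 2.5** *Let $X=\ell_p$ and $N\ge2$. There are retracts $D_1\supset\dots\supset D_N$ and points $u\in X$, $x^*\in D_N$ such that $\|u-x^*\|\le3$ and*
$$\|Q_{D_k}u-Q_{D_{k-1}}u\|\ge N^{-1/p^*},\qquad2\le k\le N .$$
*There is also a nonexpansive $T:X\to X$ fixing $x^*$ for which both $(R_\lambda u)_{\lambda>0}$ and the Halpern sequence*
$$x_1=u,\qquad x_{n+1}=\frac1{n+1}\,u+\frac n{n+1}\,Tx_n\tag{2.14}$$
*have at least $N-1$ fluctuations of size $\frac12N^{-1/p^*}$.*

*Proof* For $p>2$, let the first $N$ coordinates of $u$ equal $N^{-1/p}$ and the others vanish. Take $x^*=0$ and $D_k=\{y:y_1=\dots=y_k=0\}$. Then $Q_{D_k}$ deletes the first $k$ coordinates.

For $p<2$, take $u=0$ and put
$$t_k=1+k/N,\qquad\delta=(2N)^{-1/p'},\qquad a_k=(t_k,(-1)^k\delta,0,\dots),$$
$$H_k=\bigl\{a_k+w:\ t_k^{p'-1}w_1+(-1)^k\delta^{p'-1}w_2\ge0\bigr\}.$$
For $m>k$, we have $a_m\in H_k$, since $t_k^{p'-1}(t_m-t_k)\ge1/N=2\delta^{p'}$. By Lemma 1.4, $D_k=H_1\cap\dots\cap H_k$ is a retract, and it contains $a_k$. For $a_k+w\in H_k$,
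$$\langle a_k,Jw\rangle=J\bigl(t_k^{p'-1}w_1\bigr)+J\bigl((-1)^k\delta^{p'-1}w_2\bigr)\ge0 .$$
Thus $Q_{D_k}0=a_k$ by (1.2). Take $x^*=a_N$, and note that $\|a_k-a_{k-1}\|\ge2\delta\ge N^{-1/p'}$.

In both cases, choose $\epsilon_k\in(0,1/N)$ successively, and put
$$T_k=I+\sum_{i\le k}\epsilon_i(Q_{D_i}-I).$$
Then $T_k$ is nonexpansive and $F(T_k)=D_k$. By Lemma 1.1 and Theorem 2.4, both schemes for $T_k$ converge to $Q_{D_k}u$. Select a parameter $\lambda_k$ and an index $n_k$, larger than the previous ones, at which their distance from $Q_{D_k}u$ is less than $\frac14N^{-1/p^*}$.

Each of the finitely many selected values depends continuously on the mapping, in the sense that a small enough $\epsilon_{k+1}$ changes it arbitrarily little. We can therefore choose $\epsilon_{k+1}$ so that all these strict inequalities persist. The mapping $T=T_N$ has the required property. □

## 3 Applications

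Take $S_i=I$, $G=T$, $f\equiv u$, $\beta=0$ and $b=1$ in Theorem 2.4. This gives a nonlinear counterpart, with a larger exponent, of the variation inequalities for ergodic averages in [8, 9].

**Theorem 3.1** *Let $C$ be a retract of $X$, let $u\in C$, and let $T:C\to C$ be nonexpansive with $x^*\in F(T)$. For $r>8(q_0+1)$, the sequence* (2.14) *satisfies*
$$\sup_{n_0<n_1<\cdots}\ \sum_i\|x_{n_{i+1}}-x_{n_i}\|^r\le K\|u-x^*\|^r,$$
*where $K$ depends only on $p$ and $r$. In $\ell_p$, no such inequality holds for $0<r<p^*$.*

*Proof* All increments are at most $2\|u-x^*\|$. Group them dyadically by size and apply Theorem 2.4 to each group. The last assertion follows from Theorem 2.5. □

Next, we give a quantitative form of Reich's theorem for accretive operators.

**Corollary 3.2** *Let $A$ be an $m$-accretive operator in $X$ with $0\in Ax^*$, and let $\|u-x^*\|\le\varrho$. For $0<\varepsilon\le\varrho$, the curve $\lambda\mapsto(I+\lambda A)^{-1}u$ has at most $K(\varrho/\varepsilon)^{q_0}$ $\varepsilon$-fluctuations, where $K$ depends only on $p$.*

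*Proof* For $t>0$, the mapping $T=(I+tA)^{-1}$ is nonexpansive and fixes $x^*$. Its resolvents satisfy
$$R_{\lambda/t}u=\frac t{\lambda+t}\,u+\frac\lambda{\lambda+t}\bigl(I+(\lambda+t)A\bigr)^{-1}u .$$
Apply Theorem 2.3 with $g\equiv u$ and $\varepsilon/2$, and let $t\to0$. □

The fluctuation bound also gives a rate of metastability in which the counterfunction is iterated only polynomially many times.

**Corollary 3.3** *Under the assumptions of Theorem* 2.4, *let $M=\lfloor K(\varrho/\varepsilon)^{\hat q}\rfloor$, with $K$ from that theorem. For $\psi:\mathbb N\to\mathbb N$, put $\tilde\psi(n)=n+\psi(n)$. Then there is $n\le\tilde\psi^{(M)}(1)$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,n+\psi(n)]$.*

*Proof* The $M+1$ intervals $[\tilde\psi^{(k)}(1),\tilde\psi^{(k+1)}(1)]$, $0\le k\le M$, cannot all contain an $\varepsilon$-fluctuation. □

Finally, we consider the truncation of an infinite common fixed point problem to its first $n$ mappings.

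**Theorem 3.4** *Let $S_i:X\to X$ be nonexpansive, with $x^*\in\Omega=\bigcap_{i\ge1}F(S_i)$. Put $\Omega_n=\bigcap_{i\le n}F(S_i)$. For every $u\in X$,*
$$\sum_{n=1}^\infty\|Q_{\Omega_{n+1}}u-Q_{\Omega_n}u\|^{p^*}\le K\|u-x^*\|^{p^*},$$
*and $Q_{\Omega_n}u\to Q_\Omega u$ in norm. If $p>2$, the convergence also holds almost everywhere.*

*Proof* The sets $\Omega_n$ are decreasing retracts, so (2.1) applies to every subsequence. Hence $(Q_{\Omega_n}u)$ is a Cauchy sequence. Its limit lies in $\Omega$ and satisfies (1.2) for $D=\Omega$. If $p>2$, then (2.2) and monotone convergence show that the sequence has finite $p$-variation at almost every point. □

**Remark 3.5** For $p<3/2$, the lower bound of order $\varepsilon^{-p'}$ in Theorem 2.5 exceeds the upper bound $O(\varepsilon^{-3}\log(1/\varepsilon))$ of [9] for linear mappings. In this range, nonlinear Halpern iterates can therefore fluctuate strictly more often, in order of magnitude, than the ergodic averages of any linear contraction.

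**Remark 3.6** Two questions remain open here. The best fluctuation exponent for Browder's curve lies between $p^*$ and $q_0$, and we have not determined it. Also, our proofs use pointwise operations and so require $C$ to be a retract. Unlike the metastability results of [11], they do not cover arbitrary bounded closed convex subsets of $L^p$.
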